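# Provably Efficient Transfer Learning in Contextual Bandits via Sumsets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic contextual bandits in which causal bounds have reduced a finite reward class to $\mathcal F^*$ and left $K$ candidate actions per context on average. Gong and Zhang bound the regret by $\tilde O(\sqrt{KT\log|\mathcal F^*|})$. We improve this to $\tilde O(\sqrt{T\log|K\mathcal F^*|})$, where $K\mathcal F^*$ is the set of sums of $K$ members of $\mathcal F^*$. The quantity $\log|K\mathcal F^*|$ never exceeds $K\log|\mathcal F^*|$, and it can be smaller by a factor of order $K/\log K$. No convexity or linearity is assumed. The bound contains the general, tabular and linear rates as special cases, and it improves on the known bounds polynomially for classes in between. For a known context distribution we prove a sharper version, together with a lower bound that matches it up to an absolute constant.

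## 1 Introduction

When an expert acts on information that its records omit, the records determine the mean rewards only up to intervals. Gong and Zhang (2023) use these causal bounds to prune the reward class to $\mathcal F^*$ and the actions at context $w$ to $\mathcal A^*(w)$. Their main result, Theorem 3.3, gives regret

$$O\Big(\sqrt{\mathbb E|\mathcal A^*(W)|\;T\log(\delta^{-1}|\mathcal F^*|\log T)}\Big)\tag{1}$$

with probability $1-\delta$.

Bound (1) multiplies the number of actions by the complexity of the class. This product is nearly unavoidable in the worst case, but it is far from the truth for tabular and linear classes, which are therefore handled by separate algorithms. We ask what can replace it for an arbitrary class.

We make three contributions. Firstly, we reduce contextual bandits to regression with error bars. Only the error that the bars fail to cover is multiplied by the number of actions. Secondly, we construct such error bars for every finite class, at a cost set by the size of its sumset. This turns $K\log|\mathcal F^*|$ into $\log|K\mathcal F^*|$, up to logarithmic factors. Thirdly, we sharpen the bound when the context distribution is known, and show that the sharper form cannot be improved. Table 1 compares the rates.

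### 1.1 Related work

The closest result is (1), whose form is kept in the revised version of that paper by Gong, You and Zhang. It builds on Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022). Agarwal et al. (2012) prove a worst-case lower bound of order $\sqrt{KT\log|\mathcal F|/\log K}$. Applied to the induced policy class $\Pi^*$, the result of Cesa-Bianchi et al. (2025) gives $\sqrt{KT\log(e|\Pi^*|/K)}$. Other work replaces $K$ by an eluder dimension (Russo and Van Roy, 2013) or a decision-estimation coefficient (Foster et al., 2021; Qin and Zhang, 2026). These bounds still multiply an exploration term by an estimation term.

For linear classes of dimension $r$, the product is avoided by the $\tilde O(\sqrt{rT})$ bounds of Chu et al. (2011) and Li et al. (2019). Neu and Olkhovskaya (2020) exploit a known context distribution in a linear model. Jin (2026) shows that adaptively chosen contexts force a polynomial factor in $K$ even for linear rewards.

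Several ideas in our proofs are borrowed.

- Exploration uses inverse gap weighting (Abe and Long, 1999). Our reweighting plays the role of the distributional designs of Ruan et al. (2021).
- Studying a class through combinations of independent copies was suggested to us by the work of Gilmer (2022) and Brakensiek and Guruswami (2025) on unions of sets.
- Lemma A.2 combines Maurey's sampling argument with Pisier's inequality, in the spirit of the Milman–Pisier theorem (Pisier, 1989).
- Appendix A.3 uses Hoeffding's projection and the classical isometry between Gaussian and Poisson functionals (see Vershik and Tsilevich, 2003).

## 2 Preliminaries

*Contextual bandit.* Contexts $w_1,\dots,w_T$ are i.i.d. with law $P_W$, and the action set $\mathcal A$ is finite. After seeing $w_t$, the agent chooses $a_t$ and receives $y_t\in[0,1]$. The reward is drawn from a fixed conditional law with mean $f^*(w_t,a_t)=\mathbb E[Y\mid do(a_t),w_t]$.

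**Assumption 2.1** *The agent has a finite class $\mathcal F$ of $[0,1]$-valued functions containing $f^*$, and causal bounds $l\le f^*\le h$.*

Let $\mathcal F^*=\{f\in\mathcal F:l\le f\le h\}$. Let $\mathcal A^*(w)$ consist of the actions that maximize $f(w,\cdot)$ for some $f\in\mathcal F^*$, and put

$$K(w)=|\mathcal A^*(w)|,\qquad K=\lceil\mathbb E K(W)\rceil .$$

The number $K$ is an input, as in Appendix A.6 of Gong and Zhang. Any larger integer may be used instead. All functions are restricted to $\mathcal Z=\{(w,a):a\in\mathcal A^*(w)\}$, and all sums and maxima over actions run over $\mathcal A^*(w)$.

With $\Delta(w,a)=\max_{a'}f^*(w,a')-f^*(w,a)$ and $\mathcal H_{t-1}$ the history before round $t$, the regret is

$$Reg(T)=\sum_{t=1}^T\mathbb E[\Delta(w_t,a_t)\mid\mathcal H_{t-1}].$$

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. The letter $C$ denotes absolute constants.

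*Sumsets.* Let $k\mathcal F^*=\{f_1+\dots+f_k:f_i\in\mathcal F^*\}$. Let $N_k$ be the size of a smallest $1/T$-net of $k\mathcal F^*$ in the supremum norm, with net points taken from $k\mathcal F^*$. Define

$$\Lambda_k=1+\log N_k,\qquad d_k=\max\Big\{1,\ \inf_{\ell\in\mathbb N}\frac{\Lambda_{\ell k}}{\log(1+\ell)}\Big\}.$$

Every class satisfies

$$d_k\log 2\ \le\ \Lambda_k\ \le\ 1+\log|k\mathcal F^*|\ \le\ 1+k\log|\mathcal F^*|.$$

**Example.** Suppose the expert supplies a finite set $\mathcal G$ of predictors, and confounding adds a bias from a linear space $\mathcal V$ of dimension $r\ge1$. Then $\mathcal F^*\subseteq\mathcal G+\mathcal V$, so $k\mathcal F^*$ meets at most $|\mathcal G|^k$ cosets of $\mathcal V$. A volume bound in each coset gives

$$\Lambda_k\le1+k\log|\mathcal G|+r\log(1+2kT).\tag{2}$$

If $|\mathcal G|=1$, letting $\ell\to\infty$ gives $d_k\le r$. This covers linear classes. It also covers finite context spaces, where $r$ counts the pairs in $\mathcal Z$ with $l(w,a)<h(w,a)$.

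For a concrete instance, take $K$ actions and trivial causal bounds. A context consists of distinct vectors $v_1,\dots,v_K\in\{\pm1\}^K$ and labels $c_1,\dots,c_{K^2}\in[K]$. Let

$$f_{\theta,i}(w,a)=\frac12+\frac{\langle\theta,v_a\rangle+\mathbf 1\{c_i=a\}}{4K},\qquad\theta\in\{\pm1\}^K,\ i\in[K^2].\tag{3}$$

Action $a$ is uniquely optimal when $\theta=v_a$. Hence all actions are candidates and there are at least $2^K$ induced policies. The indicators force linear dimension at least $K^2-1$, and eluder dimension at least $K-1$ at scales below $1/(4K)$. Nevertheless, $|K\mathcal F^*|\le(K+1)^KK^{2K}$, so $\Lambda_K=O(K\log K)$.

## 3 Transfer learning via sumsets

### 3.1 Transfer learning with error bars

**Oracles.** A regression oracle receives $n\le T$ i.i.d. pairs $(z_i,y_i)$, where $z_i$ has law $\nu$ on $\mathcal Z$, $y_i\in[0,1]$ and $\mathbb E[y_i\mid z_i]=f^*(z_i)$. It returns an estimate $\tilde f:\mathcal Z\to[0,1]$ and an error bar $\sigma:\mathcal Z\to[0,\infty)$.

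The error bar is a function of a designated part $\omega$ of the data and the oracle's randomness. The *uncovered error* is

$$b(z)=\Big(\mathbb E\big[\,|\tilde f(z)-f^*(z)|\ \big|\ \omega\big]-\sigma(z)\Big)_+ .$$

We say that the oracle has *level* $k$ and *cost* $D\ge1$ if, for every such $n$ and data distribution with $f^*\in\mathcal F^*$,

$$\mathbb E\big[\|\sigma\|_\nu^2+k\|b\|_\nu^2\big]\le D/n.\tag{4}$$

**Contextual bandit.** Each epoch of Algorithm 1 has several stages. Between stages, exploration shifts toward actions with large error bars. A median then combines the stage estimates.

---

**Algorithm 1** Transfer learning with error bars

**Input:** $K$, an oracle of level $k\le K$ and cost $D$, an integer $s$.

Set $\hat f_0=0$. For epochs $m=0,1,\dots$, until round $T$:

1. Set $n_m=\lceil4^mDK/k\rceil$, $\varepsilon_m=2^{-m}$ and $\varepsilon_m(w)=\varepsilon_m(1+K(w)/K)$.
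2. Set $\hat\Delta_m(w,a)=\max_{a'}\hat f_m(w,a')-\hat f_m(w,a)$ and $g_m(w,a)=\varepsilon_m(w)+\hat\Delta_m(w,a)$. Let $q_1(\cdot|w)$ be uniform on $\mathcal A^*(w)$.
3. For stages $j=1,\dots,10s$:
   - For $n_m$ rounds, observe $w$ and draw $a\sim\frac12(q_j+q_1)(\cdot|w)$. Play $a$ with probability $\varepsilon_m(w)/g_m(w,a)$. Otherwise play a fixed maximizer of $\hat f_m(w,\cdot)$.
   - Call the oracle on these rounds to obtain $(\tilde f_j,\sigma_j)$.
   - Put $x_j=\sigma_j^2/g_m$ and $\bar x_j(w)=\sum_aq_j(a|w)x_j(w,a)$. Set $q_{j+1}=\frac12q_j(1+x_j/\bar x_j)$, reading $0/0$ as $1$.
4. Let $\hat f_{m+1}$ be the pointwise median of $\tilde f_1,\dots,\tilde f_{10s}$.

---

**Theorem 3.1** *Let $p\ge1$ and $s=\lceil2p+\log k\rceil+1$. Under Assumption 2.1, Algorithm 1 satisfies*

$$\|Reg(T)\|_p\le C\sqrt{KT\,\frac Dk\,(p+\log k)}.$$

At level $k=K$, the number of actions enters only through $\log K$ and the cost $D$.

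### 3.2 Transfer learning with an arbitrary finite class

**Upper bounds.** Sumsets control the cost at every level.

**Proposition 3.1** *For every finite $\mathcal F^*$ and every $k$, there is an oracle of level $k$ and cost $C\Lambda_k\log^2(2kT)$ that does not know $\nu$.*

**Proposition 3.2** *If $\nu$ is known, there is an oracle of level $k$ and cost $Cd_k$.*

The second construction shows why sumsets appear. We add $k-1$ random members of the class to the observations, estimate the resulting sum, and subtract the added members. The error depends only on the sum and the noise, so it treats all $k$ summands alike. At most a $1/k$ share of its second moment can then be specific to the true function.

We can now state the main result.

**Theorem 3.2** *Suppose Assumption 2.1 holds, and let $1\le k\le K$ and $\delta\in(0,1]$. With a suitable oracle, Algorithm 1 achieves each bound below, both in expectation and with probability at least $1-\delta$.*

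*(a) If $P_W$ is unknown,*

$$Reg(T)\le C\log(2kT)\sqrt{KT\,\frac{\Lambda_k}{k}\,\log\frac{ek}\delta}.$$

*In particular, $k=K$ gives*

$$Reg(T)\le C\log(2KT)\sqrt{T\,\big(1+\log|K\mathcal F^*|\big)\log(eK/\delta)}.$$

*(b) If $P_W$ is known,*

$$Reg(T)\le C\sqrt{KT\,\frac{d_k}{k}\,\log\frac{ek}\delta}.$$

*In particular, $k=K$ and $\delta=1$ give $\mathbb E\,Reg(T)\le C\sqrt{T\,d_K\log(eK)}$.*

*(c) If $P_W$ is unknown, the least squares oracle with $k=1$ and $s=3$ gives*

$$Reg(T)\le C\sqrt{KT\log(e|\mathcal F^*|/\delta)}.$$

Part (c) shows that the lowest level recovers (1), without its $\log\log T$ term. Parts (a) and (b) are the improvement. The hypothesis of (b) holds whenever the expert's observational distribution is given exactly.

The gain cannot be obtained by a better analysis of Algorithm 3 of Gong and Zhang. Suppose $K(w)\equiv K$ and its tuning parameter is a constant. That algorithm plays every candidate with probability at least $1/(K+\gamma)$, where $\gamma=O(1+\sqrt{KT/\log|\mathcal F^*|})$. If half of the candidates have constant gaps, its regret is therefore $\Omega(\min\{T,\sqrt{KT\log|\mathcal F^*|}\})$, however small the sumset is.

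**Lower bound.** The expected regret in (b) is optimal in $T$, $K$ and $d_K$ simultaneously.

**Theorem 3.3** *Let $K=2^m\ge2$, let $d$ be a positive multiple of $m$, and let $T\ge md$. There are a class with $K(w)\equiv K$, $d_K\le d$ and $|K\mathcal F^*|=(K+1)^d$, and a known context distribution, such that every algorithm has*

$$\mathbb E\,Reg(T)\ge\tfrac1{16}\sqrt{Td\log_2K}$$

*for some $f^*\in\mathcal F^*$.*

This is $\Omega(\sqrt{T\log|K\mathcal F^*|})$, so (a) is also optimal up to its logarithmic factors. The same class has $|\mathcal F^*|=2^d$, so (b) improves (1) on it by a factor of order $\sqrt{K/\log K}$. The lower bound stated as Theorem 3.4 of Gong and Zhang therefore cannot hold for every class.

| Class | Bound (1) | Other earlier bounds | Theorem 3.2 |
|---|---|---|---|
| arbitrary | $K\log\lvert\mathcal F^*\rvert$ | $K\log\lvert\Pi^*\rvert$; $\ d_E\log\lvert\mathcal F^*\rvert$; $\ \dim\operatorname{span}\mathcal F^*$ | $\log\lvert K\mathcal F^*\rvert$ |
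| finite contexts | $K\sum_wK(w)$ | $\sum_wK(w)$ | $\sum_wK(w)$ |
| linear, dimension $r$ | $Kr$ | $r$ | $r$ |
| subset of $\mathcal G+\mathcal V$ | $Kr+K\log\lvert\mathcal G\rvert$ | $r+\lvert\mathcal G\rvert$ | $r+K\log\lvert\mathcal G\rvert$ |
| class (3) | $K^2$ | $K^2$ | $K$ |

Table 1: Upper bounds on $Reg(T)^2/T$, up to logarithms of $K$, $T$ and $1/\delta$. Here $d_E$ is the eluder dimension. In the three middle rows, (1) is applied to a cover.

## 4 Conclusion

The regret of a realizable stochastic contextual bandit is controlled by the number of distinct sums of $K$ reward functions, which can be far below the number of $K$-tuples.

Two questions remain. Algorithm 1 makes only $O(s\log T)$ oracle calls, but the oracles of Propositions 3.1 and 3.2 are not computationally efficient in general. Also, Theorem 3.3 concerns the worst class of a given sumset size, and individual classes may be easier.

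Appendix A contains all proofs. Appendix B states the published results that they use.

## A Deferred proofs

Throughout, $G$ is a standard Gaussian vector. All selections are made from compact finite-dimensional sets or separable $L_2$ spaces, and are taken to be measurable.

### A.1 Proof of Theorem 3.1

We first record a fact about order statistics. Let $X_1,\dots,X_{10s}\ge0$ satisfy $\mathbb E[X_j\mid X_1,\dots,X_{j-1}]\le1$, and let $X_*$ be the $s$-th largest. Since $X_*^s\le\sum_{|S|=s}\prod_{j\in S}X_j$,

$$\|X_*\|_s\le\binom{10s}{s}^{1/s}\le10e.\tag{5}$$

**Lemma A.1** *For every epoch $m$ completed by round $T$, the function*

$$\Xi_m(w)=\max_a\frac{(\hat f_{m+1}-f^*)^2(w,a)}{g_m(w,a)}$$

*satisfies $\|\mathbb E_W\Xi_m(W)\|_p\le C\varepsilon_m$.*

*Proof.* Condition on the history before the epoch and drop the index $m$.

**Step 1: quantities determined by the error bars.** The action law $\pi_j$ in stage $j$ depends only on $\omega_1,\dots,\omega_{j-1}$. Hence, given $\Omega=(\omega_1,\dots,\omega_{10s})$, the estimates $\tilde f_j$ are independent, and each has its conditional law given $\omega_1,\dots,\omega_j$. By construction,

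$$\pi_j(a|w)\ge\frac{\varepsilon(w)}{2g(w,a)}\Big(q_j(a|w)+\frac1{K(w)}\Big).\tag{6}$$

Put $v_j(w)=\sum_a\pi_j(a|w)(\sigma_j^2+kb_j^2)(w,a)$ and $V_j=\mathbb E_Wv_j(W)$. Let $V_*$ be the $s$-th largest $V_j$. By (4) and (5),

$$\|V_*\|_p\le CD/n.\tag{7}$$

Let $\mathcal J=\{j:V_j\le V_*\}$, and define

$$v(w)=\frac1s\sum_{j\in\mathcal J}v_j(w),\qquad\beta(w,a)=\frac1s\sum_{j\in\mathcal J}\frac{b_j^2(w,a)}{g(w,a)}.$$

These are functions of $\Omega$, and $\mathbb E_Wv\le10V_*$. Inequality (6) gives

$$\bar x_j(w)\le\frac{2v_j(w)}{\varepsilon(w)},\qquad\sum_a\beta(w,a)\le\frac{2K(w)}k\cdot\frac{v(w)}{\varepsilon(w)}.\tag{8}$$

**Step 2: normalized errors.** Let $R_j=|\tilde f_j-f^*|/(\sigma_j+b_j)$, reading $0/0$ as $0$. Let $R_*(w,a)$ be the $s$-th largest of the $R_j(w,a)$. Given $\Omega$, these ratios are independent with means at most one. Since $2p\le s$, (5) shows that, conditionally on $\Omega$,

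$$\|R_*^2(w,a)\|_p\le C,\qquad\big\|\max_aR_*^2(w,a)\big\|_p\le CK(w)^{2/s}.\tag{9}$$

The second bound uses $\max_aR_*^s\le\sum_aR_*^s$.

**Step 3: the median.** Fix $(w,a)$, and discard stage $j$ if any of the following holds:

1. $j\notin\mathcal J$;
2. $j\in\mathcal J$ and $v_j(w)>v(w)$;
3. $j\in\mathcal J$ and $b_j^2/g>\beta$;
4. $R_j>R_*$;
5. $x_j>2^{10}K(w)^{1/s}\bar x_j$.

Each condition holds for fewer than $s$ stages. For the first four this follows from the definitions. For the fifth it follows from

$$1\ge q_{10s+1}(a|w)=\frac{2^{-10s}}{K(w)}\prod_j(1+x_j/\bar x_j).$$

More than half of the stages remain, so the median lies between two remaining estimates. Every remaining stage satisfies

$$\frac{(\tilde f_j-f^*)^2}{g}\le2R_j^2\Big(x_j+\frac{b_j^2}g\Big)\le2R_*^2\Big(2^{11}K(w)^{1/s}\frac{v(w)}{\varepsilon(w)}+\beta\Big).$$

Therefore

$$\Xi(w)\le2^{12}K(w)^{1/s}\frac{v(w)}{\varepsilon(w)}\max_aR_*^2(w,a)+2\sum_aR_*^2(w,a)\beta(w,a).$$

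**Step 4: averaging.** By (8) and (9), the conditional $L_p$ norm of $\Xi(w)$ given $\Omega$ is at most

$$C\big(K(w)^{3/s}+K(w)/k\big)\,v(w)/\varepsilon(w).$$

Since $s\ge\max\{3,\log k\}$,

$$K(w)^{3/s}=k^{3/s}\Big(\frac Kk\Big)^{3/s}\Big(\frac{K(w)}K\Big)^{3/s}\le e^3\,\frac Kk\Big(1+\frac{K(w)}K\Big).$$

The conditional norm is thus at most $CKv(w)/(k\varepsilon)$. Minkowski's integral inequality and (7) give

$$\|\mathbb E_W\Xi\|_p\le\frac{CK}{k\varepsilon}\|V_*\|_p\le\frac{CKD}{k\varepsilon n}\le C\varepsilon.\qquad\square$$

*Proof of Theorem 3.1.* Define

$$u_m(w)=\max_a\max\{\Delta-2\hat\Delta_m,\ \hat\Delta_m-2\Delta\}(w,a)\ge0,\qquad U_m=\mathbb E_Wu_m(W).$$

We have $|x|\le4x^2/g_m+g_m/16$ for every real $x$, and $g_m\le\varepsilon_m(w)+2\Delta+u_m$. Hence

$$|\hat f_{m+1}-f^*|\le\zeta+\frac\Delta8,\qquad\text{where }\ \zeta(w)=4\Xi_m(w)+\frac{\varepsilon_m(w)+u_m(w)}{16}.$$

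It follows that $|\max_a\hat f_{m+1}-\max_af^*|\le\zeta$, and then that $|\hat\Delta_{m+1}-\Delta|\le2\zeta+\Delta/8$. This implies $u_{m+1}\le4\zeta$. By Lemma A.1 and $\mathbb E\varepsilon_m(W)\le2\varepsilon_m$,

$$\|U_{m+1}\|_p\le C\varepsilon_m+\tfrac14\|U_m\|_p.$$

Since $U_0\le1$, induction gives $\|U_m\|_p\le C2^{-m}$ for every epoch that starts by round $T$.

In epoch $m$, the sampling rule ensures $\sum_a\pi_j(a|w)\hat\Delta_m(w,a)\le\varepsilon_m(w)$. Each round therefore contributes at most $4\varepsilon_m+U_m$ to the regret. The epoch has at most $\min\{T,20s4^mDK/k\}$ rounds, so

$$\|Reg(T)\|_p\le C\sum_{m\ge0}\min\Big\{T2^{-m},\ \frac{sDK}k2^m\Big\}\le C\sqrt{\frac{sDKT}k}.\qquad\square$$

### A.2 Proof of Proposition 3.1

In this subsection $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Write $\operatorname{gw}(\mathcal E)=\mathbb E\max_{x\in\mathcal E}\langle x,G\rangle$, and let $\kappa=C\log(2n)\ge1$ be the constant of Fact B.1.

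The first lemma shows that a set with a small sumset has small Gaussian width once a few directions are removed.

**Lemma A.2** *Let $\mathcal E\subset\mathbb R^n$ be finite and symmetric, with $\|x\|\le r$ on $\mathcal E$ and $r\ge k^{-1/2}$. Suppose the sumset $k\mathcal E$ is covered by at most $e^{2\Lambda}$ balls of radius $2/\sqrt n$, where $\Lambda\ge1$. Then some orthogonal projection $Q$ satisfies*

$$\dim\ker Q\le C\Lambda,\qquad\operatorname{gw}(Q\mathcal E)\le C\kappa r\sqrt{\Lambda/k}.$$

*Proof.* Let $B=\operatorname{conv}\mathcal E$, and let $\|\cdot\|_B$ be the norm on $\operatorname{span}\mathcal E$ with unit ball $B$. Let $\mathcal L$ be the bounded convex set of matrices $L=\mathbb E[c(G)G^\top]$, where $c:\mathbb R^n\to B$ is measurable. We claim that

$$\operatorname{tr}L\le\alpha\|L\|+\beta\quad\text{for all }L\in\mathcal L,\qquad\alpha=C\sqrt\Lambda,\quad\beta=C\kappa r\sqrt{\Lambda/k}.\tag{10}$$

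We may assume $\operatorname{tr}L\ge0$. Fact B.1 gives $\mathbb E\|LG\|_B^2\le\kappa^2$. Thus $v=LG\cdot\mathbf 1\{\|LG\|_B\le2\kappa\}$ differs from $LG$ with probability at most $1/4$. The variable $\langle LG,G\rangle$ has mean $\operatorname{tr}L$ and variance at most $2\|L\|^2$. By Cauchy–Schwarz,

$$\operatorname{tr}L\le\mathbb E\langle v,G\rangle+\tfrac12\big(\operatorname{tr}L+\sqrt2\|L\|\big).\tag{11}$$

Given $G$, draw $x_1,\dots,x_k\in\mathcal E$ independently with mean $v/(2\kappa)\in B$. Put $\hat v=\frac{2\kappa}k\sum_ix_i$. Then

$$\mathbb E\langle\hat v,G\rangle=\mathbb E\langle v,G\rangle,\qquad\mathbb E\|\hat v\|^2\le\|L\|^2+4\kappa^2r^2/k.$$

By the covering assumption, $\hat v$ lies within $4\kappa/(k\sqrt n)$ of a point $u$ in a fixed set $\mathcal U$ of size at most $e^{2\Lambda}$. The maximum of $\langle u'/\|u'\|,G\rangle^2$ over nonzero $u'\in\mathcal U$ has mean at most $C\Lambda$. Therefore

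$$\mathbb E\langle\hat v,G\rangle\le\frac{4\kappa}k+C\sqrt{\Lambda\,\mathbb E\|u\|^2}\le C\sqrt\Lambda\Big(\|L\|+\frac{\kappa r}{\sqrt k}\Big),$$

where we used $1/k\le r/\sqrt k$. Together with (11), this proves (10).

For any matrix $A$, we have $\operatorname{gw}((I-A)\mathcal E)=\sup_{L\in\mathcal L}\operatorname{tr}((I-A)L)$. The minimax theorem and (10) give

$$\min_{\|A\|\le\alpha}\operatorname{gw}((I-A)\mathcal E)=\sup_{L\in\mathcal L}\big(\operatorname{tr}L-\alpha\|L\|\big)\le\beta.$$

Take a minimizer $A$. Let $\ker Q$ be spanned by the right singular vectors of $I-A$ whose singular values are below $1/2$. Each such unit vector $x$ has $\|Ax\|\ge1/2$, so $\dim\ker Q\le4\alpha^2$. Moreover, $\|Qx\|\le2\|(I-A)x\|$ for all $x$. Fact B.2 gives $\operatorname{gw}(Q\mathcal E)\le2\beta$. $\square$

We next apply this lemma at successively smaller radii.

**Lemma A.3** *Let $\Theta\subset[0,1]^n$ be finite, and suppose $k\Theta$ is covered by at most $e^\Lambda$ balls of radius $1/\sqrt n$, where $\Lambda\ge1$. There are an orthogonal projection $P$ with $\dim\ker P\le C\Lambda\log(2kn)$ and an estimator $\hat\theta$ with the following property. If $y=\theta+\xi$, where $\theta\in\Theta$ and the $\xi_i$ are independent, centered and bounded by $2$ in absolute value, then*

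$$\mathbb E\|P(\hat\theta(y)-\theta)\|^2\le C\kappa^2\Lambda/k.$$

*Proof.* Put $\rho=\kappa\sqrt{\Lambda/k}\ge k^{-1/2}$ and $r_j=2^{-j}\sqrt n$. Let $J$ be the least $j\ge0$ with $r_j\le\rho$, so that $J\le C\log(2kn)$.

Set $P_0=I$. For $j<J$, define

$$\mathcal E_j=\{x\in P_j(\Theta-\Theta):\|x\|\le2r_j\}.$$

Since $k\mathcal E_j\subseteq P_j(k\Theta-k\Theta)$, Lemma A.2 applies and gives a projection $Q_j$. Let $P_{j+1}$ be the orthogonal projection with kernel $\ker P_j+\ker Q_j$. By Fact B.2, $\operatorname{gw}(P_{j+1}\mathcal E_j)\le C\rho r_j$. The projection $P=P_J$ has the required kernel dimension.

Start from any $\theta_0\in\Theta$. Let $\theta_{j+1}$ minimize $\|P_{j+1}(y-\theta')\|$ over those $\theta'\in\Theta$ with $\|P_j(\theta'-\theta_j)\|\le r_j$. Set $\hat\theta=\theta_J$.

Call $j$ *accurate* if $\|P_j(\theta_j-\theta)\|\le r_j$. Index $0$ is accurate. If $j<J$ is accurate, then $\theta$ is feasible in the next minimization and $P_j(\theta_{j+1}-\theta)\in\mathcal E_j$. Comparing objective values gives

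$$\|P_{j+1}(\theta_{j+1}-\theta)\|^2\le2X_j,\qquad X_j=\max_{x\in\mathcal E_j}\langle\xi,P_{j+1}x\rangle.$$

Fact B.3 gives $\mathbb EX_j^4\le C(\rho r_j)^4$. So the probability that $j$ is accurate and $j+1$ is not is at most $\mathbb P(X_j>r_j^2/8)\le C(\rho/r_j)^4$.

Whenever $j$ is accurate, the constraints on the later steps give $\|P(\hat\theta-\theta)\|\le r_j+\sum_{i\ge j}r_i\le3r_j$. Hence

$$\mathbb E\|P(\hat\theta-\theta)\|^2\le r_J^2+C\sum_{j<J}r_j^2(\rho/r_j)^4\le C\rho^2.\qquad\square$$

*Proof of Proposition 3.1.* For a design $\mathbf z\in\mathcal Z^n$, let $\Theta=\{(f(z_i))_{i\le n}:f\in\mathcal F^*\}$, and let $\theta$ correspond to $f^*$. Since $\sqrt n/T\le1/\sqrt n$, Lemma A.3 applies with $\Lambda=\Lambda_k$.

Consider the *erased experiment* $y_i'=2\chi_iy_i$, where the $\chi_i$ are independent fair bits. The noise $\xi=y'-\theta$ has independent centered coordinates, each bounded by $2$ and of variance at most $1$. Put

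$$\tilde\theta=P\hat\theta(y')+(I-P)y',\qquad\text{so that}\qquad\tilde\theta-\theta=P(\hat\theta-\theta)+(I-P)\xi.$$

Let $\alpha_i(\mathbf z)=\mathbb E|(P(\hat\theta-\theta))_i|$ and $\tau_i(\mathbf z)=\sqrt{(I-P)_{ii}}$. Then $\mathbb E|\tilde\theta_i-\theta_i|\le\alpha_i+\tau_i$, and Lemma A.3 gives

$$\sum_i(\tau_i^2+k\alpha_i^2)\le C\Lambda_k\log^2(2kT).\tag{12}$$

The oracle draws the bits and a uniform index $\iota\in[n]$, and takes $\omega=(z_1,\dots,z_n,\iota)$. For a query $z$, let $\mathbf z^z$ be the design with $z_\iota$ replaced by $z$. The oracle sets $y'_\iota=0$ and computes $\tilde\theta$ for this design. It returns $\tilde f(z)=\tilde\theta_\iota$, clipped to $[0,1]$, and $\sigma(z)=2\tau_\iota(\mathbf z^z)$.

Given $\omega$, this is the erased experiment at $\mathbf z^z$ conditioned on $\chi_\iota=0$, an event of probability $1/2$. Hence $b(z)\le2\alpha_\iota(\mathbf z^z)$. For an independent $z\sim\nu$, the design $\mathbf z^z$ has law $\nu^n$ and is independent of $\iota$. Averaging over $\iota$ and using (12) proves (4). $\square$

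### A.3 Proof of Proposition 3.2

Let $\phi=(\phi_1,\dots,\phi_r)$ be an orthonormal basis of the span of $\mathcal F^*$ in $L_2(\nu)$, made of bounded functions. Write $f=\langle\theta_f,\phi\rangle$, which holds $\nu$-almost everywhere. Put $\Theta=\{\theta_f:f\in\mathcal F^*\}$ and $\lambda=n/2$. We first build an estimator from the Gaussian observation $X=\theta+G/\sqrt\lambda$, and then convert it to one that uses the actual sample.

**Step 1: estimating a sum.** Let $\mu$ be a distribution on $\Theta$, let $\theta_1,\theta_2,\dots$ be i.i.d. from $\mu$, and put $S_k=\theta_1+\dots+\theta_k$. In the notation of Fact B.4, let $M=\operatorname{mmse}(S_k,\lambda)$. We claim that

$$M\le2d_k/\lambda.\tag{13}$$

Split $S_{\ell k}$ into $\ell$ independent copies $B_1,\dots,B_\ell$ of $S_k$, and fix $j\le\ell$. Suppose that we see $B_i+G_i/\sqrt\lambda$ for $i\le j$, with independent Gaussian noises, and $B_i$ for $i>j$. The least mean squared error for $S_{\ell k}$ is then $jM$. The sum of these observations is distributed as $S_{\ell k}+\sqrt{j/\lambda}\,G$, jointly with $S_{\ell k}$. Hence $\operatorname{mmse}(S_{\ell k},\lambda/j)\ge jM$. Fact B.4 gives

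$$2I(S_{\ell k};\sqrt\lambda S_{\ell k}+G)\ge\sum_{j=1}^{\ell-1}\Big(\frac\lambda j-\frac\lambda{j+1}\Big)jM+\frac\lambda\ell\,\ell M\ge\lambda M\log(1+\ell).$$

Mutual information is at most the mean Kullback–Leibler divergence of the conditional output law from any fixed law. Take that law to be the uniform mixture of the output laws at the points of a $1/T$-net of $(\ell k)\mathcal F^*$. This bounds the information by $\log N_{\ell k}+\lambda/(2T^2)\le\Lambda_{\ell k}$. Optimizing over $\ell$ proves (13).

**Step 2: hiding the true function in a sum.** Let $\hat S_\mu(x)=\mathbb E[S_k\mid S_k+G/\sqrt\lambda=x]$ and $S'=\theta_2+\dots+\theta_k$. Define

$$\hat\theta_\mu(x)=\mathbb E[\hat S_\mu(x+S')-S'],$$

$$\psi_\mu(\theta,z)=\mathbb E\big|\langle\hat S_\mu(\theta+S'+G/\sqrt\lambda)-\theta-S',\phi(z)\rangle\big|.$$

By Jensen's inequality, $\mathbb E_\theta|\langle\hat\theta_\mu(X)-\theta,\phi(z)\rangle|\le\psi_\mu(\theta,z)$ for every $\theta\in\Theta$.

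Put $\sigma_\mu(z)=\mathbb E\psi_\mu(\theta_1,z)$ and $Y_z=|\langle\hat S_\mu(S_k+G/\sqrt\lambda)-S_k,\phi(z)\rangle|$. By symmetry, $\mathbb E[Y_z\mid\theta_i]=\psi_\mu(\theta_i,z)$ for each $i\le k$. The constants and the centered functions of the different $\theta_i$ form mutually orthogonal subspaces of $L_2$. Bessel's inequality gives

$$\sigma_\mu(z)^2+k\,\mathbb E\big(\psi_\mu(\theta_1,z)-\sigma_\mu(z)\big)^2\le\mathbb EY_z^2.$$

The right side integrates to $M$ under $\nu$. Thus the function

$$\mathcal R(\mu,\theta)=\|\sigma_\mu\|_\nu^2+k\|\psi_\mu(\theta,\cdot)-\sigma_\mu\|_\nu^2$$

satisfies $\sum_\theta\mu(\theta)\mathcal R(\mu,\theta)\le2d_k/\lambda$ for every $\mu$.

**Step 3: removing the prior.** For fixed $x$, the coordinates of $\hat S_\mu(x)$ are ratios of polynomials in $\mu$ with a positive denominator. Also, $\hat S_\mu(x)\in\operatorname{conv}(k\Theta)$. Dominated convergence shows that $\mathcal R$ is continuous in $\mu$.

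Apply Kakutani's theorem to the correspondence that sends $\mu$ to the distributions supported on $\arg\max_\theta\mathcal R(\mu,\theta)$. At a fixed point $\mu$, the maximum equals the $\mu$-average, so

$$\max_{\theta\in\Theta}\mathcal R(\mu,\theta)\le4d_k/n.\tag{14}$$

Fix this $\mu$.

**Step 4: returning to bounded rewards.** Round each $y_i$ randomly to $\tilde y_i\in\{\pm1\}$ with conditional mean $y_i$. Suppose for now that the sample size is an independent $N\sim\mathrm{Poisson}(\lambda)$. The law of the rounded sample then depends only on $\theta$. For $u\in\mathbb R^r$, put

$$H_u=\exp\big(\lambda\langle u,X\rangle-\lambda\|u\|^2/2\big),\qquad\tilde H_u=\prod_{i\le N}\big(1+\tilde y_i\langle u,\phi(z_i)\rangle\big).$$

We have $\tilde y_i^2=1$, $\mathbb E_\theta[\tilde y_i\phi(z_i)]=\theta$ and $\mathbb E[\phi\phi^\top]=I$. The Poisson and Gaussian generating functions therefore give

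$$\mathbb E_\theta[\tilde H_u\tilde H_{u'}]=\exp\big(\lambda\langle u+u',\theta\rangle+\lambda\langle u,u'\rangle\big)=\mathbb E_\theta[H_uH_{u'}].$$

The $H_u$ span a dense subspace of $L_2\big(\sum_{\theta\in\Theta}\mathcal N(\theta,I/\lambda)\big)$, by uniqueness of Laplace transforms. So $H_u\mapsto\tilde H_u$ extends to a linear map $\mathcal T$ on this space, with

$$\mathcal T1=1,\qquad\mathbb E_\theta(\mathcal TH)^2=\mathbb E_\theta H^2\quad\text{for all }\theta\in\Theta.$$

Let $J_{t,z}=\mathbf 1\{\langle\hat\theta_\mu(X),\phi(z)\rangle>t\}$, and define

$$\tilde f(z)=\int_0^1\mathbf 1\{\mathcal TJ_{t,z}>1/2\}\,dt.$$

Markov's inequality, applied to $(\mathcal TJ_{t,z})^2$ and to $(\mathcal T(1-J_{t,z}))^2$, gives

$$\mathbb P_\theta(\mathcal TJ_{t,z}>\tfrac12)\le4\mathbb P_\theta(J_{t,z}=1),\qquad\mathbb P_\theta(\mathcal TJ_{t,z}\le\tfrac12)\le4\mathbb P_\theta(J_{t,z}=0).$$

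Integrate the first bound over $t\in[f^*(z),1]$ and the second over $t\in[0,f^*(z)]$. This yields $\mathbb E|\tilde f(z)-f^*(z)|\le4\psi_\mu(\theta_{f^*},z)$ for $\nu$-almost every $z$.

The oracle draws $N$ and uses its first $N$ observations. If $N>n$, it returns $\tilde f=0$; by Chebyshev's inequality this has probability at most $2/n$. Take $\omega$ trivial and $\sigma=4\sigma_\mu+2/n$. Then $b\le4|\psi_\mu(\theta_{f^*},\cdot)-\sigma_\mu|$, and (14) gives

$$\|\sigma\|_\nu^2+k\|b\|_\nu^2\le32\,\mathcal R(\mu,\theta_{f^*})+8/n^2\le136\,d_k/n.\qquad\square$$

### A.4 Proof of Theorem 3.2

Take $p=\log(e/\delta)\ge1$. Then $\mathbb E\,Reg(T)\le\|Reg(T)\|_p$, and Markov's inequality gives $Reg(T)\le e\|Reg(T)\|_p$ with probability at least $1-\delta$.

Part (a) follows from Theorem 3.1 and Proposition 3.1. Part (b) follows from Theorem 3.1 and Proposition 3.2, because an agent that knows $P_W$ knows the design $\nu$ of every stage.

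For (c), let $\tilde f$ be the least squares estimate over $\mathcal F^*$. Take $\sigma=0$, let $\omega$ be the whole sample, and set $D=\log(e|\mathcal F^*|/\delta)$. The proof of Theorem 3.1 uses $s\ge2p$ only in (7) and (9). Here $R_j\le1$, so (9) is immediate. Fact B.5 gives $\|V_j\|_p\le CD/n$, and (7) follows from $V_*\le\sum_{j\le30}V_j$. The proof therefore applies with $s=3$ and gives $\|Reg(T)\|_p\le C\sqrt{KTD}$. $\square$

### A.5 Proof of Theorem 3.3

We use $S=d/m$ copies of the standard hypercube construction (Lattimore and Szepesvári, 2020, Chapter 24). Let contexts be uniform on $[S]$, let $\mathcal A=\{\pm1\}^m$, and take $l=0$ and $h=1$. Rewards are Bernoulli with mean

$$f_\theta(w,a)=\tfrac12+\epsilon\langle\theta_w,a\rangle,\qquad\theta\in\{\pm1\}^{S\times m},\quad\epsilon=\tfrac18\sqrt{S/T}.$$

Since $T\ge md$, all means lie in $[1/4,3/4]$. Every action is a candidate, $|K\mathcal F^*|=(K+1)^d$, and (2) gives $d_K\le d$.

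Flipping one coordinate $\theta_{w,i}$ changes the means by $2\epsilon$, and only at context $w$. By the chain rule, the divergence between the two laws of any history is at most $\frac TS\cdot\frac{16}3(2\epsilon)^2=\frac13$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The context $w_t$ is independent of the past. So, for uniformly random $\theta$, each coordinate of $a_t$ differs from that of $\theta_{w_t}$ with probability at least $1/4$. Each such coordinate costs $2\epsilon$. The average regret is therefore at least $\epsilon mT/2=\frac1{16}\sqrt{Tdm}$. $\square$

## B Related materials

**Fact B.1** (Pisier, 1989, Chapter 2, with John's theorem). *Let $c$ be a bounded measurable map from $\mathbb R^n$ into a normed space of dimension at most $n$, with norm $\|\cdot\|_B$. Let $Lx=\sum_ix_i\mathbb E[G_ic(G)]$. Then $\mathbb E\|LG\|_B^2\le\kappa^2\,\mathbb E\|c(G)\|_B^2$, where $\kappa=C\log(2n)$.*

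**Fact B.2** (Sudakov–Fernique; Ledoux and Talagrand, 1991, Chapter 3). *If matrices $A,A'$ satisfy $\|Ax\|\le\|A'x\|$ for all $x$, then $\operatorname{gw}(A\mathcal E)\le\operatorname{gw}(A'\mathcal E)$ for every finite set $\mathcal E$.*

**Fact B.3** (symmetrization, contraction and Kahane's inequality; Ledoux and Talagrand, 1991, Chapters 4 and 6). *Let $\mathcal E$ be finite and symmetric, and let the $\xi_i$ be independent and centered with $|\xi_i|\le2$. Then $\mathbb E\max_{x\in\mathcal E}\langle\xi,x\rangle^4\le C\operatorname{gw}(\mathcal E)^4$.*

**Fact B.4** (Guo et al., 2005). *For a bounded random vector $S$ independent of $G$, let $\operatorname{mmse}(S,t)=\mathbb E\|S-\mathbb E[S\mid\sqrt tS+G]\|^2$. This is nonincreasing in $t$, and $2I(S;\sqrt\lambda S+G)=\int_0^\lambda\operatorname{mmse}(S,t)\,dt$.*

**Fact B.5** (Bernstein's inequality and a union bound; see Agarwal et al., 2012). *For the data of Section 3.1 and any $t>0$, least squares over $\mathcal F^*$ satisfies $\|\tilde f-f^*\|_\nu^2\le C(\log|\mathcal F^*|+t)/n$ with probability at least $1-e^{-t}$.*
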